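# SOME LIMITS ON PARI-MUTUEL MAXIMIZATION IN WHOLE TICKETS

Claude

*Autonomous unpublished manuscript*

**Summary:** The pari-mutuel problem of Isaacs and Thrall is treated for bets in whole tickets, with $n$ horses and track take $0<\delta<1$. Every best bet lies within $cn$ tickets of the continuous solution, where $c=1/(2\delta)+3/2-\sqrt2$, and this constant cannot be reduced for any $\delta$. A best bet is found in $O((n/\delta)\log n)$ arithmetic operations. Under the strong exponential time hypothesis no lower power of $n/\delta$ suffices. When $\delta$ is part of the data, it is NP-complete to decide whether any bet is profitable. Iterated maximization is also treated.

## Introduction.

Let $s_j$ tickets have been sold on horse $j$, let $p_j$ be its probability of winning, and let the track pay back the fraction $Q=1-\delta$ of the pool. The expected profit from a further wager $x=(x_1,\dots,x_n)$ is

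$$F(x)=Q(x_0+s_0)\sum_{j=1}^n\frac{p_jx_j}{s_j+x_j}-x_0,\qquad x_0=\sum x_j,\quad s_0=\sum s_j. \tag{1}$$

Isaacs¹ and Thrall² maximized $F$ over real $x\ge0$. Thrall's treatment has three notable features. The best profit for a given total is unimodal in that total. A single inequality tells whether a profit is possible. The pools produced by a succession of maximizing bettors have an explicit limit. We determine how far these results extend when tickets cannot be divided.

For a fixed total, the integer problem is one of separable convex allocation. For such problems the greedy rule, fast algorithms and proximity theorems are known.³ With the total free, $F$ is not separable, and we know of no earlier proximity or complexity theorem for it. The closest work concerns joint replenishment of inventories, where a product of the form (2) below is minimized. Goyal⁴ solved that problem by enumerating a one-parameter family of integer vectors, and our procedure uses his idea. What we add is a bound on the enumeration which is independent of $s$ and $p$, together with a conditional lower bound of the same exponent. Schulz and Telha⁴ proved hardness results for replenishment with integer periods, by divisibility arguments. Hardness is also known for other searches over one parameter, such as simultaneous approximation and the scheduling of periodic tasks.⁵

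Section 1 bounds the distance between the integer and continuous solutions, and section 2 turns this bound into a procedure. In section 3 we construct races whose profitable bets are prescribed in advance. These give the lower bounds of section 4. Section 5 deals with iteration, and sections 6 and 7 contain applications and an example.

---

¹ R. Isaacs, "Optimal horse race bets," Amer. Math. Monthly 60 (1953).

² R. M. Thrall, "Some Results in Non-Linear Programming," RAND RM-909, 1952.

³ O. Gross, RAND RM-1644, 1956; G. N. Frederickson and D. B. Johnson, J. Comput. System Sci. 24 (1982); D. S. Hochbaum and J. G. Shanthikumar, J. ACM 37 (1990).

⁴ S. K. Goyal, Management Sci. 21 (1974); A. S. Schulz and C. Telha, "Integer factorization: why two-item joint replenishment is hard," Oper. Res. 72 (2024).

⁵ J. C. Lagarias, SIAM J. Comput. 14 (1985); F. Eisenbrand and T. Rothvoß, "EDF-schedulability of synchronous periodic task systems is coNP-hard," SODA 2010.

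---

## §1. A Proximity Problem.

A *race* consists of $n\ge2$ positive integers $s_j$, positive rationals $p_j$ with sum 1, and a rational take $0<\delta<1$. A *bet* is a vector of non-negative integers. It is *profitable* if $F(x)>0$. Put

$$q=\delta/Q,\qquad a_j=p_js_j,\qquad y_j=s_j+x_j,\qquad T=s_0+x_0 .$$

Then (1) becomes

$$F(x)=s_0-QT(q+f),\qquad f=\sum a_j/y_j. \tag{2}$$

Since $F<s_0-\delta T$, a maximizing bet exists.

For $t\ge0$ define

$$R(t)=\sum_j\max(s_j-tp_j,\,0)-qt,\qquad z_j(t)=\max\left(s_j,\sqrt{ta_j}\right). \tag{3}$$

The function $R$ is positive at 0 and has slope at most $-q$, so it has exactly one zero $\Lambda$. In this notation Thrall's Theorem 3 says that the unique real maximizer is

$$\bar x_j=z_j(\Lambda)-s_j. \tag{4}$$

(Our $\Lambda$ is his $\lambda_t^2$.)

Call a bet *stable* if adding or removing one ticket cannot increase $F$. Every maximizing bet is stable. Let $x$ be stable, and put $\mu=T/(q+f)$. By (2), addition and removal of a ticket on horse $j$ give

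$$\frac{a_j}{y_j(y_j+1)}\le\frac{q+f}{T+1},\qquad \frac{a_j}{y_j(y_j-1)}\ge\frac{q+f}{T-1}\quad(x_j>0).$$

Hence

$$\mu a_j<y_j(y_j+1)\quad\text{for all }j,\qquad \mu a_j>y_j(y_j-1)\quad\text{if }x_j>0. \tag{5}$$

When $x_j>0$ we have $y_j-1\ge s_j$, and therefore

$$\mu p_j>y_j\ge s_j+1\qquad(x_j>0). \tag{6}$$

Set $e_j=y_j-\mu a_j/y_j$. Then

$$\sum e_j=T-\mu f=q\mu. \tag{7}$$

If $\mu p_j\le s_j$, then $x_j=0$ by (6), so that $e_j=s_j-\mu p_j$ and $y_j=z_j(\mu)$.

If $\mu p_j>s_j$, both inequalities (5) hold, even when $x_j=0$. Thus $|e_j|<1$ and $z_j(\mu)-y_j<\frac12$. Moreover $y_j-z_j(\mu)$ can be positive only if $y_j\ge2$, in which case it is less than $y_j-\sqrt{y_j(y_j-1)}\le2-\sqrt2$.

Comparing (7) with (3), we conclude that

$$|R(\mu)|<n,\qquad |\mu-\Lambda|<n/q,\qquad |y_j-z_j(\mu)|\le2-\sqrt2. \tag{8}$$

The function $z_j$ is constant up to $t=s_j/p_j$. Beyond that point its derivative is $\frac12\sqrt{a_j/t}\le p_j/2$. Hence

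$$|x_j-\bar x_j|\le2-\sqrt2+\frac{np_j}{2q}, \tag{9}$$

and summation gives

$$\sum_j|x_j-\bar x_j|\le cn,\qquad c=2-\sqrt2+\frac1{2q}=\frac1{2\delta}+\frac32-\sqrt2. \tag{10}$$

We next show that $c$ is the right constant. Fix $\delta$, an integer $m=n-2\ge1$, and rationals $1<\alpha<6$ and $b\ge0$. For a large integer $S$ let $A=S+b+m\alpha$, and take

$$\begin{aligned}
s&=(\lfloor qA\rfloor+1,\;1,\dots,1,\;S),\qquad \Lambda=Q(s_1+A),\\
p&=(\Lambda-A,\;\alpha,\dots,\alpha,\;S+b)/\Lambda .
\end{aligned}\tag{11}$$

Here $0<\Lambda-A=Q(s_1-qA)<1$ and $s_1-\Lambda p_1=q\Lambda$. Thus (11) is a race, and $\Lambda$ is the zero of its function $R$.

Let $S\to\infty$. Then $p_1\to0$ and $p_n\to1$, and by (8), $\mu/\Lambda\to1$ uniformly over stable bets. For large $S$ we have $\mu p_1<s_1$, so $x_1=0$, and (7) becomes

$$(q+p_1)(\mu-\Lambda)=e_2+\dots+e_n. \tag{12}$$

Choose $b=0$ and $\alpha>2$, so that $\bar x=(0,\sqrt\alpha-1,\dots,\sqrt\alpha-1,0)$. For $1<j<n$ we have $\mu a_j\to\alpha$. Hence $y_j=2$ by (5), and $e_j\to2-\alpha/2$. Also by (5), $e_n>-1$ and

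$$y_n>S\sqrt{\mu/\Lambda}-\tfrac12=S+\tfrac12(\mu-\Lambda)-\tfrac12+o(1).$$

With (12) this yields

$$x_0-\bar x_0\ge m(2-\sqrt\alpha)+\frac{m(2-\alpha/2)-1}{2q}-\frac12-o(1).$$

As $\alpha$ decreases to 2, the main term tends to $(m-1)c+\frac32-\sqrt2$, which exceeds $(n-3)c$. We have proved the following.

**Theorem 1.** *Every stable bet, and in particular every maximizing bet, satisfies (9) and (10). For every rational $0<\delta<1$ and every $n\ge3$ there is a race in which every stable bet has $x_0-\bar x_0>c(n-3)$.*

## §2. A Maximizing Procedure.

We find $\Lambda$ by sorting the break points $s_j/p_j$ of $R$ and forming running sums. Put

$$\ell_j=\max\left(0,\ \lfloor\bar x_j\rfloor-\left\lceil \frac{np_j}{2q}\right\rceil\right). \tag{13}$$

By (9) and (10), every stable bet satisfies $x\ge\ell$ and

$$x_0-\ell_0\le cn+2n+\frac n{2q}\le\frac{3n}\delta .$$

Starting from $\ell$, add $\lceil3n/\delta\rceil$ tickets one at a time, each on a horse for which $a_j/[y_j(y_j+1)]$ is largest. This quantity is the amount by which the ticket lowers $f$, and it decreases as $y_j$ grows. The first $i$ steps therefore collect the $i$ largest decreases available. Consequently each bet visited minimizes $f$, and maximizes $F$, among the bets $x\ge\ell$ with the same total. The best bet visited is thus a maximizing bet. With a heap, each step costs $O(\log n)$ operations.

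To count bit operations, on a random access machine, write $p$ and $Q$ over a common denominator. Let $L$ be the greatest number of bits in an integer of the data. The numbers which determine $\ell$ and the order of the tickets have $O(L+\log n)$ bits. The exact value of $f$ may be $n$ times as long. If an error $\varepsilon$ is allowed, we round each term $a_j/y_j$ to a multiple of $\varepsilon/(2nT_{\max})$, where $T_{\max}$ is the last pool visited. This changes each value of $F$ by less than $\varepsilon/2$, and only one term must be recomputed at each step. We obtain:

**Theorem 2.** *A maximizing bet can be found in $O((n/\delta)\log n)$ arithmetic operations, counting the $O(n)$ integer parts and integer square roots in (13). This takes $\delta^{-1}(nL)^{O(1)}$ bit operations. The maximum can be found to within $\varepsilon$, where $1/\varepsilon$ is a positive integer, in*

$$(n/\delta)\,\bigl(L+\log n+\log(1/\varepsilon)\bigr)^{O(1)}$$

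*bit operations.*

For a fixed take, then, the problem is solvable in polynomial time however large the pool may be.

## §3. Races with Prescribed Profitable Bets.

For integer $x_0\ge0$, let $G(x_0)$ be the greatest profit of a bet with total $x_0$. We now build races in which the sign of $G$ follows a given pattern. Each horse but one will correspond to an arithmetic progression, and its successive tickets to the successive terms.

Let $K\ge2$, $h\ge1$ and $k\ge0$ be integers, and put $M=2^k$ and $N=hM$. Let $\psi$ be a function on $\{1,\dots,h\}$. Let $\varphi_1,\dots,\varphi_{K-1}$ be functions on the integers with periods $d_1,\dots,d_{K-1}$. All values are to be integers between $-2$ and $2$. We assume that

$$V(u)=\psi(\lceil u/M\rceil)+\sum_{i=1}^{K-1}\varphi_i(u)\ne0\qquad(u=1,\dots,N), \tag{14}$$

and that $\delta$ is a rational with

$$\frac1{8KM}\le\delta\le\frac1{4KM}. \tag{15}$$

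**The progressions.** We form $K$ layers of progressions, each progression carrying a weight.

| Layer | First term $r_j$ | Difference $P_j$ | Weight $w_j$ |
|---|---|---|---|
| $0$ | $1+2^{i-1}$, for $1\le i\le k$ | $2^i$ | $0$ |
| $0$ | $1$ | $2N$ | $\psi(1)+\sum_i\varphi_i(0)$ |
| $0$ | $1+(i-1)M$, for $2\le i\le h$ | $2N$ | $\psi(i)-\psi(i-1)$ |
| $i=1,\dots,K-1$ | $r$, for $1\le r\le d_i$ | $d_i$ | $\varphi_i(r)-\varphi_i(r-1)$ |

Number them $j=1,\dots,n-1$, where

$$n=1+k+h+\sum d_i. \tag{16}$$

Then $1\le r_j\le P_j$ and $|w_j|\le2K$.

The first row is the familiar dyadic partition of the positive integers not congruent to 1 modulo $M$. Within each layer the progressions are disjoint and cover $1,\dots,N$, and layer 0 misses $N+1$. Hence every positive integer lies in at most $K$ progressions, each of $1,\dots,N$ lies in exactly $K$, and $N+1$ lies in fewer. Furthermore

$$\sum_{j<n}\frac1{P_j}=K-\frac1{2M}. \tag{17}$$

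For $0\le u\le N$ let $x_j(u)$ be the number of terms of progression $j$ not exceeding $u$, and let $x_n(u)=0$. The bet $x(u)$ has total $Ku$. The weights telescope, giving

$$\sum_{j<n}w_jx_j(u)=V(u)\qquad(u=1,\dots,N). \tag{18}$$

**A quadratic function.** Write $|x|=x_1+\dots+x_{n-1}$, and define

$$W(x)=\frac{|x|^2}K-\sum_{j<n}P_jx_j^2+\sum_{j<n}(1+P_j-2r_j)x_j .$$

For a bet $x$ this equals $|x|^2/K+|x|-2\Sigma$, where $\Sigma$ is obtained by adding the first $x_j$ terms of progression $j$ for every $j$.

Let $|x|=Ku+v$ with $0\le v<K$. No integer occurs more than $K$ times in $\Sigma$, so

$$\Sigma=\tfrac12Ku(u+1)+v(u+1)+\Delta$$

for some integer $\Delta\ge0$. Substitution gives

$$W(x)=-\frac{v(K-v)}K-2\Delta .$$

We have $v=\Delta=0$ exactly when the terms taken are $1,\dots,u$, each $K$ times, and this requires $u\le N$. Therefore

$$W(x(u))=0\quad(0\le u\le N),\qquad W(x)\le-\tfrac12\ \text{ for every other bet with }x_n=0. \tag{19}$$

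We break these ties by means of the weights. Put

$$P=\max P_j,\qquad X=8MK^2P,\qquad \eta=\frac1{16KX},\qquad g_j=1+P_j-2r_j+\eta w_j .$$

Then $|g_j|\le P_j$ and $X>KN$. Let

$$U(x)=W(x)+\eta\sum_{j<n}w_jx_j=\frac{|x|^2}K-\sum_{j<n}P_jx_j^2+\sum_{j<n}g_jx_j .$$

For real $x\ge0$, Schwarz's inequality and (17) give $\sum P_jx_j^2\ge|x|^2/K+|x|^2/(2MK^2)$. Hence

$$U(x)\le P|x|\left(1-\frac{4|x|}X\right),\qquad\text{and}\qquad |U(x)-W(x)|\le\tfrac18\ \text{ if }|x|\le X. \tag{20}$$

**The race.** Let $S=100nKP^2X^4\cdot\operatorname{lcm}(P_1,\dots,P_{n-1})$, and set

$$s_j=\frac S{P_j},\quad p_j=\frac{1+g_j/S}{QKP_j}\quad(j<n);\qquad s_n=\frac S{2M},\quad p_n=1-\sum_{j<n}p_j. \tag{21}$$

The $s_j$ are integers, and $s_0=KS$ by (17). Clearly $p_j>0$ for $j<n$. For the last horse,

$$\kappa=\frac{Qp_ns_0}{s_n}=1-2KM\delta-\frac{2M}S\sum_{j<n}\frac{g_j}{P_j}.$$

The final term is at most $2Mn/S\le1/16$ in absolute value. By (15), $0<\kappa\le13/16$, and so (21) is a race.

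Now let $x\ge0$ be real, with $x_0\le X$. We use the formula $F(x)=\sum x_j(QTp_j/y_j-1)$. For $j<n$ put $D_j=g_j+x_0/K-P_jx_j$, so that $|D_j|\le2PX$. Then

$$S\left(\frac{QTp_j}{y_j}-1\right)=\frac{D_j+g_jx_0/(KS)}{1+P_jx_j/S},$$

which differs from $D_j$ by at most $3P^2X^2/S$. After multiplication by $x_j$ and summation, the error is at most $3P^2X^3/S<\eta/2$. The main term is

$$\sum_{j<n}x_jD_j=U(x)+|x|x_n/K.$$

For the last horse,

$$\frac{QTp_n}{y_n}-1\le\kappa\left(1+\frac X{KS}\right)-1\le-\frac18 .$$

Since $S/8-X\ge2PX$, we obtain for $x_0\le X$

$$SF(x)<U(x)+\tfrac12\eta-2PXx_n,\qquad\text{and}\qquad |SF(x)-U(x)|<\tfrac12\eta\ \text{ if }x_n=0. \tag{22}$$

By (20), $U\le PX$ in this range. Hence $SF(x)<-\frac14$ whenever $x_n\ge1$. If $x$ is a bet with $x_n=0$ which is not one of the $x(u)$, then (19), (20) and (22) give $SF(x)<-\frac12+\frac18+\frac12\eta<-\frac14$. Thus

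$$SF(x)<-\tfrac14\quad\text{for every bet with }x_0\le X\text{ other than }x(0),\dots,x(N). \tag{23}$$

On the other hand $F(x(0))=0$, and for $1\le u\le N$ we get from (18)–(20) and (22)

$$|SF(x(u))-\eta V(u)|<\tfrac12\eta,\qquad SF(x(u))>-\tfrac14. \tag{24}$$

So $F(x(u))$ has the sign of $V(u)$. When positive, it exceeds $\eta/(2S)>s_0^{-2}$.

**Large bets.** Every real $x\ge0$ with $x_0=X$ has $F(x)<0$. This was shown above for $x_n\ge1$. Otherwise $|x|\ge X/2$, so that $U(x)\le-1$ by (20), and (22) applies.

Along the ray $tx$, $t\ge0$, introduce the increasing parameter $\tau=tx_0/(s_0+tx_0)$. By (2),

$$F(tx)=s_0-\frac{\delta s_0}{1-\tau}-Q\sum_j\frac{a_j}{(1-\tau)s_j/s_0+\tau x_j/x_0}. \tag{25}$$

This is a concave function of $\tau$ which vanishes at 0. Once negative, it stays negative. Hence $F<0$ for all totals $x_0\ge X$.

We collect these facts as follows.

**Theorem 3.** *Under (14) and (15), the race (21) has take $\delta$ and the number of horses given by (16). Its profitable bets are exactly the $x(u)$, $1\le u\le N$, for which $V(u)>0$, and each of them earns more than $s_0^{-2}$. Each of the totals $0,K,2K,\dots,NK$ is a strict local maximum of $G$.*

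The formulas also show the size of the race. Over a common denominator its data have $L$ bits, where $L$ is at most a constant times the sum of $\log(nN\operatorname{lcm}(d_i))$ and the length of $\delta$. They can be computed from the tables of $\psi$ and the $\varphi_i$ in $nL^{O(1)}$ steps.

## §4. Lower Bounds.

We begin with two consequences which need no hypothesis. At a local maximum of $G$ the best bet is stable, so by Theorem 1 there are at most $2cn+1$ local maxima. Next, suppose that no single ticket is profitable. Then the zero bet is stable, so $\bar x_0\le cn$, and every maximizing bet has at most $2cn$ tickets.

For the opposite direction, let $\delta\le1/8$ and $n\ge2\log_2(1/\delta)$. Take $K=2$, $\varphi_1=0$ and $d_1=1$. Let $M=2^k$ be the largest power of 2 not exceeding $1/(8\delta)$, and let $h=n-k-2\ge n/2+1$. Put $\psi(h)=1$, and $\psi(i)=-1$ for $i<h$. Theorem 3 gives $hM+1$ strict local maxima, and the smallest profitable bet has $2(h-1)M+2$ tickets. Since $M\ge1/(16\delta)$, we have:

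**Theorem 4.** *In every race $G$ has at most $2cn+1$ local maxima, and if a profitable bet exists there is one with at most $2cn$ tickets. For every rational $0<\delta\le1/8$ and every $n\ge2\log_2(1/\delta)$, there is a race in which $G$ has more than $n/(32\delta)$ strict local maxima, and in which profitable bets exist but all require more than $n/(16\delta)$ tickets.*

Many local maxima do not by themselves exclude a quick method. To treat arbitrary methods we place a satisfiability problem in $V$. Truth values are encoded by residues modulo primes, a device of Stockmeyer and Meyer.⁶

Fix $\omega$. An instance of Max-$\omega$-SAT consists of a non-empty set of distinct clauses in $\nu$ variables, each with at most $\omega$ literals, and an integer $t$ between 0 and the number of clauses. The question is whether some assignment violates at most $t$ clauses. The case $t=0$ is $\omega$-SAT. We may assume that $\nu$ is large.

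Let $b=\lceil2\log_2\nu\rceil$, and divide the variables into $\lceil\nu/b\rceil$ blocks of at most $b$. Give each block its own prime between $2^b$ and $2^{b+1}$. The prime number theorem supplies enough such primes, and they are less than $4\nu^2$. Their product $\Pi$ satisfies

$$2^\nu\le\Pi\le2^{(b+1)\lceil\nu/b\rceil}=2^{\nu+o(\nu)}. \tag{26}$$

An integer $u$ defines an assignment: the variables of a block receive the lowest binary digits of the residue of $u$ modulo its prime. If $N\ge\Pi$, the Chinese remainder theorem shows that every assignment arises from some $1\le u\le N$.

For each clause take a function $\varphi_i(u)$ equal to $-2$ if the clause is violated and to 0 otherwise. It has a period which divides $\Pi$ and is at most $(4\nu^2)^\omega$. Adjoin $t$ functions identically equal to 2, and put $\psi=1$. Then

$$V(u)=1+2t-2\cdot(\text{number of clauses violated by }u), \tag{27}$$

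which is odd and hence not zero.

Given $1\le h\le2^\nu$, let $M$ be the least power of 2 with $hM\ge\Pi$, and let $\delta=1/(4KM)$. By Theorem 3, the resulting race has a profitable bet if and only if the answer to the instance is yes, and in that case some bet earns more than $s_0^{-2}$. Since $K$ is polynomial in $\nu$,

$$n\le h+\nu^{O(1)},\qquad 1/\delta\le2^{\nu+o(\nu)}/h,\qquad L=O(\nu). \tag{28}$$

With $h=1$, $\omega=3$ and $t=0$, this is a polynomial reduction from 3-SAT. Moreover a profitable bet always has $x_0<s_0/\delta$, and so serves as a certificate of polynomial length. This proves:

**Theorem 5.** *When the take is part of the data, it is NP-complete to decide whether a race has a profitable bet. Hence, unless P = NP, no polynomial-time method always secures a positive fraction of the maximum profit.*

The strong exponential time hypothesis⁷ asserts that there is no $\varepsilon'>0$ such that $\omega$-SAT can be solved in $O(2^{(1-\varepsilon')\nu})$ steps for every $\omega$. By varying $h$ we show that, under this hypothesis, the product $n/\delta$ is needed however it is divided between its two factors.

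**Theorem 6.** *Let $0<\theta<1$ be rational and let $0<\varepsilon<1$. Suppose that an algorithm, given an integer $B$ and any race with*

$$n\le B^\theta,\qquad 1/\delta\le B^{1-\theta},$$

*distinguishes in $B^{1-\varepsilon}L^{O(1)}$ bit operations between the cases $\max F=0$ and $\max F>s_0^{-2}$. Then there is an $\varepsilon'>0$ such that, for every $\omega$, Max-$\omega$-SAT can be solved in $O(2^{(1-\varepsilon')\nu})$ steps. In particular the strong exponential time hypothesis fails. The same conclusion follows if the two cases can be distinguished for all races in $\delta^{-(1-\varepsilon)}(nL)^{O(1)}$ bit operations.*

Proof: Take $h=2^{\lceil\theta\nu\rceil}$. By (28), the race satisfies the two inequalities for some $B=2^{\nu+o(\nu)}$. It is constructed in $2^{\theta\nu+o(\nu)}$ steps and decided in $2^{(1-\varepsilon)\nu+o(\nu)}$ more. We may therefore take $\varepsilon'=\frac12\min(\varepsilon,1-\theta)$, which does not depend on $\omega$.

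For the last assertion, let the running time be $O(\delta^{-(1-\varepsilon)}(nL)^d)$ with $d\ge1$, and choose a positive rational $\theta\le\varepsilon/(2d)$. On the races in question the time is $O(B^{1-\varepsilon/2}L^d)$, and the first part applies. ∎

By Theorem 2, used with error $1/(2s_0^2)$, the same two cases *can* be distinguished in $B(L+\log B)^{O(1)}$ bit operations. The upper and lower bounds thus have the same exponent for every $\theta$.

The profits in these races are very small. Theorems 5 and 6 concern exact, relative and high-precision maximization. They say nothing against a method which is content with an additive error of one ticket.

---

⁶ L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," STOC 1973.

⁷ R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," J. Comput. System Sci. 62 (2001).

---

## §5. Iteration in Whole Tickets.

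Let bettors with the same $p$ arrive in turn, each maximizing $F$ for the pool he finds. For real wagers Thrall showed that the pools tend to

$$s_j^*=\max(s_j,\Lambda p_j). \tag{29}$$

In whole tickets, let each bettor place a maximizing bet as long as a profitable one exists. Each round may depart from (4) by nearly $cn$ tickets. We show that these errors do not accumulate.

Let $R$ and $\Lambda$ refer to the original pool, and put $\Lambda^+=\Lambda+n/q$. We claim that every pool $s'$ reached satisfies

$$s_j\le s_j'\le\max(s_j,\Lambda^+p_j). \tag{30}$$

This is true at the start. Assume it for $s'$, and let $R'$ be the function (3) for $s'$. For $t\ge\Lambda^+$, any horse with $s'_j\neq s_j$ contributes zero to both $R$ and $R'$. Hence $R'(t)=R(t)\le-n$. By (8), the next bet has $\mu<\Lambda^+$. By (6), each horse it backs is left with fewer than $\Lambda^+p_j$ tickets. Thus (30) is preserved, and the process must stop.

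At the final pool $s'$ the zero bet is stable. Its multiplier satisfies $R(\mu)\le R'(\mu)<n$, so $\mu>\Lambda-n/q$. From (5) we get $s_j'>\mu p_j-1$. Together with (30) this gives

$$-1-\frac{np_j}q\le s_j'-s_j^*\le\frac{np_j}q,\qquad \sum_j|s_j'-s_j^*|\le n+\frac nq=\frac n\delta. \tag{31}$$

To test (31), take the race (11) with $b=(m-1)/q$ and with $\alpha<2$ so close to 2 that $m(2-\alpha)<\min(1,q)$. Let $x$ be stable and $S$ large. Then $x_1=0$. For $1<j<n$ we have $x_j=0$ by (5), and $e_j\to1-\alpha$. If $x_n>0$, then $e_n<1$, and (12) gives

$$\mu p_n=S+b+p_n(\mu-\Lambda)\le S+\frac{m(2-\alpha)}q+o(1)<S+1,$$

contrary to (6). So zero is the only stable bet, and nobody enters. Yet

$$\sum_j(s_j^*-s_j)=m(\alpha-1)+\frac{m-1}q>\frac{n-3}\delta .$$

**Theorem 7.** *Iterated maximization in whole tickets stops after finitely many rounds, at a pool within $n/\delta$ tickets of Thrall's limit in the sense of (31). For every rational $0<\delta<1$ and every $n\ge3$ there is a race in which the distance exceeds $(n-3)/\delta$.*

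By Theorem 5, it is coNP-complete to decide whether the process has stopped at a given pool, when the take is part of the data.

## §6. Applications.

Thrall distinguishes three situations, according as the total to be invested is prescribed, bounded, or free. In whole tickets the first is a separable convex allocation problem, which Frederickson and Johnson³ solve in $O(n\log(2+x_0/n))$ operations. The third is covered by Theorem 2.

For the second, with integer bound $x_0\le x_0^*$, Thrall appeals to unimodality. Theorem 4 shows that this is no longer available. However, a best admissible bet either has total $x_0^*$ or is stable. It is therefore enough to compare the best bet of total $x_0^*$ with the admissible bets visited in section 2.

Small values of $\delta$ can arise even at a track with a large take. If a fraction $r<\delta$ of the bettor's stakes is refunded, his profit is $F(x)+rx_0$. This is $1-r$ times the function (1) with $Q/(1-r)$ in place of $Q$. Our bounds then apply with take $(\delta-r)/(1-r)$, which tends to zero as the refund approaches the take.

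## §7. An Example.

Take $s=(2,5,5)$, $p=(.02,.49,.49)$ and $Q=.9$. Then $\Lambda=900/59$, and $\bar x$ is approximately $(0,1.11,1.11)$. Starting from zero, the greedy rule places the first seven tickets alternately on the second and third horses, with the following results.

| $x_0$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $G(x_0)$ | $0$ | $-.0445$ | $.058$ | $-.0075$ | $.032$ | $-.046625$ | $-.0465$ | $-.133875$ |

There are strict local maxima at 0, 2, 4 and 6. The best real wager of total 6 is also $(0,3,3)$, so by (25) every larger total loses. A profit can thus be made with two tickets or with four, and with no other number. A bettor who tried one ticket at a time would never enter this race.
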